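\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\steer}{\mathsf{Steer}}
\newcommand{\erase}{\mathsf{Erase}}
\newcommand{\noise}{\mathsf{Noise}}
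\newcommand{\train}{\mathsf{Train}}
\newcommand{\hide}{\mathsf{Hide}}
\newcommand{\recover}{\mathsf{Recover}}
\newcommand{\view}{\mathsf{View}}

\title{Erasing Backdoor Triggers\\ at Twice the Cost of Inserting Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cryptography can hide a backdoor from anyone who inspects a model. We ask whether it can also protect the trigger, by making it much more expensive to erase from an input than it was to insert. For Gaussian inputs and uniform inputs on the cube, we prove that it cannot. One polynomial-time procedure, with query access to the set of triggered inputs, undoes any trigger of Euclidean size $\gamma$ with root-mean-square distortion $(2+o(1))\gamma$. Defenses that make no queries can need distortion $\Omega(\sqrt n)$ in dimension $n$, even for polylogarithmic $\gamma$. For an arbitrary unknown data distribution our bound has an additional term, which is necessary in the worst case. The same bounds limit every watermark with a public detector.

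Our main tool reproduces the effect of Gaussian noise on any given test while moving the input at most about twice as far as optimal transport would, without knowing the input distribution. It also gives a reduction that holds for arbitrary training algorithms: a backdoor direction in the training randomness that is hard to \emph{recover} can be made \emph{undetectable} to all white-box detectors of a given size. Finally, we prove an erasure theorem for language models.
\end{abstract}

\section{Introduction}

A client who outsources the training of a model may receive one with a backdoor. Goldwasser, Kim, Vaikuntanathan and Zamir \cite{GKVZ} showed that no efficient black-box test can rule this out. Kalavasis, Karbasi, Oikonomou, Sotiraki, Velegkas and Zampetakis \cite{KKO} showed that access to the weights does not help either, if the vendor obfuscates its networks. In both attacks, whoever holds a key can perturb any input slightly and take control of the output.

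Suppose that an insurer uses such a model on photographs submitted with claims. Unable to audit the model, it decides to clean each photograph before use. Cleaning should destroy any trigger, and it should change the photograph as little as possible. The natural method is to add noise, which does destroy the triggers of \cite{KKO}, since these occupy low-order bits. The discussion in \cite{KKO} anticipates an arms race, in which each such defense is met by a more robust trigger.

The vendor seems well placed in this race. A trigger of Euclidean size $\gamma$ can lie along a secret direction. Noise must then have size about $\gamma$ in every direction, and so total size about $\gamma\sqrt n$. A clean photograph exists within distance $\gamma$, namely the original, but finding one is a search problem over a set that the vendor designed. The vendor can use error-correcting codes, signatures and decoys, and obfuscate the result.

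\begin{quote}\centering
\emph{Can cryptography make a trigger much harder to erase than to insert?}
\end{quote}

\paragraph{Watermarks.} The same question is an old one in watermarking. There the trigger is the mark, and the hope is for an imperceptible mark whose removal ruins the content even when the detector is public. Attacks on particular detectors are known \cite{CL,CPP06}. They do not exclude a detector with a cryptographically designed boundary.

\paragraph{Our Contribution.} We give one erasure procedure that works against all triggers. It uses no computational assumption and no structure in the set of triggered inputs. On Gaussian or uniform data its distortion is within a factor of about two of the best possible. On general data it pays a further term that depends on the data distribution.

\subsection{Our Results}

\paragraph{Triggers.} An attack has a \emph{trigger set} $S$, on which the model misbehaves. Clean inputs $x\sim\D$ rarely lie in $S$. The attacker replaces $x$ by a point $x'\in S$ at distance at most $\gamma$. The defender sees $x'$ and must output a nearby point outside $S$.

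\begin{theorem}[Informal, see Theorem~\ref{thm:erase}]\label{inf:erase}
Let $\D$ be uniform on $[0,1]^n$ or standard Gaussian. There is a polynomial-time algorithm with the following guarantee for every set $S$ of negligible mass and every attacker. Given $x'$ and membership queries to $S$, it outputs a point outside $S$ with probability $1-o(1)$. The root-mean-square distance from $x'$ to the output is at most $(2+o(1))\gamma$.
\end{theorem}

In particular, a trigger that changes each coordinate by at most $a$, as in \cite{KKO}, is erased with a root-mean-square change of $(2+o(1))a$ per coordinate. Membership queries are available when the triggered behavior can be recognized. They are always available for a watermark with a public detector, whether or not the detector is obfuscated. For a backdoored classifier, queries to the delivered model are enough, provided that the honest model is robust (Corollary~\ref{cor:class}).

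\begin{table}[ht]\centering
\begin{tabular}{l|c|c}
Method & Trigger sets & Distortion\\\hline
Gaussian noise \cite{CRK,GKVZ} & arbitrary & $O(\gamma\sqrt{n/\log(1/\delta)})$\\
Sensitivity attack \cite{CL} & halfspaces & $O(\gamma)$\\
\textbf{This work} & arbitrary & $(2+o(1))\gamma$\\\hline
Lower bound & halfspaces & $(1-o(1))\gamma$
\end{tabular}
\caption{Erasing a trigger of size $\gamma$ when the trigger set has mass $\delta=o(1)$.}
\end{table}

\paragraph{Arbitrary Data.} Theorem~\ref{inf:erase} comes from a principle that holds for every distribution. Let $W_2$ be the quadratic Wasserstein distance and $Z$ a standard Gaussian vector.

\begin{theorem}[Informal, see Theorem~\ref{thm:noise}]\label{inf:noise}
There is a polynomial-time algorithm which, given $x\in\R^n$, $\sigma>0$ and an oracle for a test $\phi$, outputs a point $y$ that passes $\phi$ with almost the same probability as $x+\sigma Z$. For every distribution $\mu$ of $x$,
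\[
\big(\E\|y-x\|^2\big)^{1/2}\le 2\,W_2\big(\mu,\ \mu*\N(0,\sigma^2I)\big)+5\sigma .
\]
\end{theorem}

The algorithm sees a single point and knows nothing about $\mu$, yet it competes with an optimal transport plan for $\mu$. Consequently, on any data distribution $\D$, triggers can be erased with distortion $O(\gamma+W_2(\D,\D*\N(0,\sigma^2I)))$ for a suitable $\sigma\le\gamma$. Section~\ref{sec:limits} shows that the second term cannot be dropped.

\paragraph{Language Models.} The attack on language models in \cite{KKO} hides its trigger in choices such as typos. Suppose that a clean prompt makes $n$ such choices independently. We show that any trigger carrying $K$ nats of information can be erased by changing $O(\sqrt{n(K+1)})$ choices, however it is encoded (Theorem~\ref{thm:lm}). This order is optimal.

\paragraph{Arbitrary Training.} White-box undetectability for general training algorithms is the question that motivates \cite{KKO}. Our procedure bears on it too, because a vendor can run it on the training randomness, with a backdoor detector as the test.

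\begin{theorem}[Informal, see Theorem~\ref{thm:hide}]
Take any training algorithm that uses Gaussian randomness. Suppose that a secret shift $v$ of this randomness plants a backdoor, and that no efficient algorithm finds a direction correlated with $v$. Then, for every polynomial size bound, a further change of size $o(\|v\|)+O(1)$ makes the model white-box undetectable to all circuits of that size, up to any prescribed inverse-polynomial advantage.
\end{theorem}

\paragraph{Conclusion \& Open Questions.} On Gaussian and uniform data, no trigger withstands a distortion much larger than its own size. Our results have several limits. The distortion is Euclidean, and we do not control its largest coordinate. The procedure uses $\widetilde O(n^4)$ queries for constant error, which is far from practical. The theorem on arbitrary training is a reduction: its hypothesis must be established for each pipeline, and the attacker is larger than the detectors it fools. It remains open whether the factor $2$ can be lowered to $1$, and whether a generative model for $\D$ removes the data-dependent term.

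\subsection{Related Work}

\paragraph{Comparison with \cite{GKVZ,KKO}.} These papers construct undetectable backdoors, and \cite{GKVZ} also proposes randomized smoothing \cite{CRK} as a defense. If one only wants a predicted label, our procedure gives nothing beyond smoothing, since by design it reproduces the smoothed prediction. What it adds is an actual untriggered input close to the given one. This is what rules out computationally robust triggers.

\paragraph{Other backdoor results.} Goldwasser, Shafer, Vafa and Vaikuntanathan \cite{GSVV} remove backdoors when the labels are close to a Fourier-heavy, linear or polynomial function. Christiano et al.\ \cite{CHLX} relate the detection of random triggers to learning. White-box undetectable backdoors without obfuscation are known for random features \cite{GKVZ}, for networks with a frozen random first layer \cite{BRV}, and for perturbed pretrained classifiers under a sparse PCA assumption \cite{CPP26}. Theorem~\ref{thm:hide} complements these constructions and does not subsume them.

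\paragraph{Watermark removal.} Sensitivity attacks \cite{CL,CPP06} follow the boundary of a detector and rely on its regularity. Hopper, Molnar and Wagner \cite{HMW} study cryptographic protection against attackers who query the detector. The general attacks in \cite{ZZS} add noise and then denoise, so their distortion depends on the denoiser. Those in \cite{ZEF} run a mixing random walk, which preserves quality but not proximity.

\paragraph{Computational concentration of measure.} The closest mathematical work is \cite{MM,EMM}, which efficiently moves a random point of a product space into a set of noticeable mass. See \cite{BEMN} for the connection with optimal transport. Their guarantee fails on a small set of starting points, and a triggered input is drawn from just such a set. Our proof for language models adapts their online tampering method. The Euclidean theorem needs more, since a tiny trigger can carry arbitrarily much information.

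\paragraph{Sources of techniques.} We use the relation between entropy and the drift of a bridge, due to F\"ollmer and developed by Lehec \cite{Leh}. Restricting a Gaussian walk in adaptively chosen directions is familiar from discrepancy \cite{LM} and stochastic localization \cite{EKZ}. The minimax step in Theorem~\ref{thm:hide} is the standard one from the hard-core lemma \cite{Imp}. Nagda and Raghavendra \cite{NR} prove a related hard-core statement for planted clique. To our knowledge, the algorithm of Section~\ref{sec:tools} and its dimension-free distortion bound are new.

\section{Preliminaries}

The norm $\|\cdot\|$ is Euclidean, and $\rms U=(\E\|U\|^2)^{1/2}$. We write $\G=\N(0,I_n)$, and $Z$ always denotes a fresh sample from $\G$. A torus is $\R^n/(a\mathbb Z)^n$ with the quotient distance. Algorithms may sample Gaussians and perform real arithmetic at unit cost. All sets and functions are measurable.

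\subsection{Triggers and Defenses}

\begin{definition}[Attack]
A \emph{$\gamma$-attack} on a distribution $\D$ over $\X$ consists of a set $S\subseteq\X$ and a random pair $(x,x')\in\X^2$ with $x\sim\D$ and $\rms{x'-x}\le\gamma$.
\end{definition}

In the notation of \cite{GKVZ,KKO}, we fix the delivered model and the key $\mathsf{bk}$, and take $x'=\mathsf{Activate}(x,\mathsf{bk})$. The attack may be inefficient and may depend on the code of the defense. A \emph{defense} receives $x'$ and an oracle, and uses coins that are independent of $(x,x')$.

\subsection{Information and Transport}

Let $H$ denote differential entropy and $\KL$ relative entropy, both in nats. We use the Donsker--Varadhan inequality and two standard consequences. For a function $f$, an event $B$ and $\eta>0$,
\begin{align}
\E_Pf&\le \KL(P\|Q)+\ln\E_Qe^f,\label{eq:dv}\\
P(B)&\le \frac{\KL(P\|Q)+\ln2}{\ln(1/Q(B))},\label{eq:event}\\
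\|\E_{U\sim P}U\|^2&\le2\eta\,\KL(P\|\N(0,\eta I)).\label{eq:mean}
\end{align}

The distance $W_2(\mu,\nu)$ is the least value of $\rms{U-V}$ over couplings of $U\sim\mu$ and $V\sim\nu$. The next fact is the integrated \emph{evolution variational inequality} for the heat and Ornstein--Uhlenbeck flows. See \cite[Chapter 11]{AGS} for $\R^n$ and \cite{DS} for the torus.

\begin{fact}\label{fact:evi}
Let $x\sim\mu$ have finite second moment.
\begin{enumerate}
\item On $\R^n$ or a torus, let $\mu_t$ be the law of $x+\sqrt tZ$. For every $T>0$ and every $\nu$ with finite second moment and finite entropy,
$\int_0^T(H(\nu)-H(\mu_t))\,dt\le W_2(\mu,\nu)^2$.
\item On $\R^n$, let $\rho_\tau$ be the law of $e^{-\tau}x+\sqrt{1-e^{-2\tau}}Z$. Then
$\int_0^\infty\KL(\rho_\tau\|\G)\,d\tau\le\frac12W_2(\mu,\G)^2$.
\end{enumerate}
\end{fact}

\section{Overview of Our Approach and Technical Tools}\label{sec:tools}

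We first add enough noise to $x'$ to destroy the trigger. This gives a point $z$ far from $x'$. We then return to $x'$ along a Brownian bridge. On the way we monitor the probability that fresh noise, run for the remaining time, would end in $S$. At $z$ this probability is small. It can grow only through the component of the motion along its gradient, so we replace that one component by fresh noise. The probability becomes a martingale and stays small.

The replacements make us miss $x'$ by an accumulated error. They cancel only a drift that is visible from the past of the path. Such a drift is paid for by a loss of entropy, and Fact~\ref{fact:evi} bounds the total loss by a transport distance. The errors made at different noise scales could still line up and cost a logarithmic factor. To prevent this, we also refresh a second direction, that of the current error.

\subsection{Tool \#1: Steering a Bridge}

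Let $\X$ be $\R^n$ or a torus, and let $\phi:\X\to[0,1]$. The procedure $\steer^\phi(z,w,T,\eps)$ starts at $z\in\X$ and aims for $z+w$, where $w\in\R^n$, $T>0$ and $0<\eps<1$. Set
\[
\Gamma=5n,\quad k=\lceil4\Gamma/\eps\rceil,\quad N=\Gamma k,\quad \eta=T/N,\quad L=\lceil(2\Gamma\ln\Gamma/\eps)^2\rceil .
\]
\begin{enumerate}
\item \textbf{Sample a bridge.} Draw independent $g_1,\dots,g_N\sim\N(0,\eta I)$, with average $\bar g$. Put $d_i=g_i-\bar g+w/N$ and $Y_i=z+\sum_{j>i}d_j$. Thus $Y_N=z$ and $Y_0=z+w$. Put $\Delta_N=0$.
\item \textbf{Refresh two directions.} For $i=N,N-1,\dots,k+1$, let $P_i=Y_i+\Delta_i$. With fresh samples $Z_1,\dots,Z_L\sim\G$, compute
\[
\widehat g_i=\frac1{L\sqrt{i\eta}}\sum_{l=1}^L\phi\big(P_i+\sqrt{i\eta}\,Z_l\big)Z_l .
\]
Let $\Pi_i$ be the orthogonal projection onto $\mathrm{span}(\widehat g_i,\Delta_i)$. Draw $\beta_i\sim\N(0,\eta I)$ and set
\[
\Delta_{i-1}=\Delta_i+\Pi_i(\beta_i-d_i).
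\]
\item \textbf{Output} $y=P_k+\sqrt{k\eta}\,Z$, where $P_k=Y_k+\Delta_k$.
\end{enumerate}

The procedure makes at most $NL=\widetilde O(n^4/\eps^3)$ queries and runs in time $\mathrm{poly}(n,1/\eps)$. As far as $\phi$ can tell, it forgets its target.

\begin{lemma}[Steering]\label{lem:steer}
Let $(z,w)$ be random with $\E\|w\|^2\le4nT$. Then
\[
\E\,\Big|\E[\phi(y)\mid z,w]-\E_Z\,\phi(z+\sqrt TZ)\Big|\le\eps
\qquad\text{and}\qquad
\rms{y-(z+w)-\Delta_k}\le\sqrt{2T}.
\]
\end{lemma}

\subsection{Tool \#2: From Drift to Optimal Transport}

The drift seen by an observer who does not know the target is
\[
M_i=\E[d_i\mid z,d_{i+1},\dots,d_N].
\]
The algorithm never computes it. It appears only in the analysis.

\begin{lemma}[Distortion]\label{lem:dist}
In the setting of Lemma~\ref{lem:steer}, let $A=\sum_{j>k}(j-k)\,\E\|M_j\|^2$. Then
$\rms{y-(z+w)}\le\sqrt{2A}+5\sqrt T$.
\end{lemma}

We apply the two lemmas in two modes. In \emph{flat mode}, $\X$ is $\R^n$ or a torus, and $\noise_\sigma(x)=x+\sigma Z$. In \emph{Gaussian mode}, $\X=\R^n$, $\sigma\le1$, and $\noise_\sigma(x)=\sqrt{1-\sigma^2}\,x+\sigma Z$.

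\begin{theorem}[Simulating Noise]\label{thm:noise}
In each mode there is an algorithm $\erase^\phi(x,\sigma,\eps)$, consisting of one call to $\steer^\phi$, with the following property. Let $\phi:\X\to[0,1]$ be arbitrary, and let $x\sim\mu$ have finite second moment. In Gaussian mode assume $\E\|x\|^2\le4n$. Then the output $y$ satisfies
\begin{enumerate}
\item $\E\,\big|\E[\phi(y)\mid x]-\E[\phi(\noise_\sigma(x))\mid x]\big|\le\eps$;
\item $\rms{y-x}\le2W_2(\mu,\nu)+5\sigma$.
\end{enumerate}
In flat mode $\nu$ is the law of $\noise_\sigma(x)$, and on a torus it may also be taken to be the uniform distribution. In Gaussian mode $\nu=\G$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:tools}.

\section{Our Main Results}\label{sec:main}

We now apply the tools to inputs of neural networks, and then turn to prompts and to training randomness. The proofs are in Appendix~\ref{app:main}.

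\subsection{Erasing Triggers in Neural Networks}

\begin{theorem}[Erasing Triggers]\label{thm:erase}
Let $\gamma>0$, $0<\eps<1$ and $\ln(1/\delta)\ge4/\eps$. Put $\sigma=\gamma/\sqrt{\eps\ln(1/\delta)}$. In each setting below there is a defense, running in time $\mathrm{poly}(n,1/\eps)$ with $\widetilde O(n^4/\eps^3)$ membership queries to $S$, whose output satisfies
\[
\Pr[y\in S]\le\eps\qquad\text{and}\qquad\rms{y-x'}\le R
\]
for every $\gamma$-attack.
\begin{enumerate}
\item[(a)] $\D$ is uniform on $[0,1]^n$ and $\D(S)\le\delta$. Here $R=2\gamma+5\sigma$.
\item[(b)] $\D=\G$, $\gamma\le\sqrt n$ and $\D(S)\le\delta$. Here $R=2\gamma+5\sigma$.
\item[(c)] $\D$ is any distribution with finite second moment on $\R^n$ or a torus, unknown to the defense, and $\Pr[x+\sigma Z\in S]\le\delta$. Here
\[
R=4\gamma+5\sigma+2W_2\big(\D,\D*\N(0,\sigma^2I)\big).
\]
\end{enumerate}
\end{theorem}

Taking $\delta=1/n$ and $\eps=(\ln n)^{-1/2}$ gives Theorem~\ref{inf:erase}. (For Gaussian data and $\gamma>\sqrt n$, a fresh sample suffices.) The hypothesis in (c) says that adding noise to clean data rarely produces a trigger. It holds whenever triggers are hard to find without the key.

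To interpret the last term, let $\D$ be Gaussian with covariance eigenvalues $\lambda_i$. The squared Wasserstein distance is then at most $\sum_i\min\{\sigma^2,\sigma^4/(4\lambda_i)\}$. So the defense pays the full price of noise only in directions where the data is thin at scale $\sigma$.

The next statement needs no oracle for $S$.

\begin{corollary}[Repairing Inputs of a Classifier]\label{cor:class}
Let $h,\widetilde h:\X\to\{0,1\}$ be the honest and delivered classifiers. Suppose that $S=\{h\ne\widetilde h\}$ satisfies one of the hypotheses of Theorem~\ref{thm:erase}. For $r>0$, let $\zeta$ be the probability over $x\sim\D$ that $h$ is not constant on the ball of radius $r$ about $x$. Run the same defense with $\widetilde h$ as its oracle. Then
\[
\Pr\big[\|y-x\|\le r\ \text{ and }\ \widetilde h(y)=h(y)=h(x)\big]\ge1-2\zeta-2\eps-\frac{2(R+\gamma)^2}{r^2}.
\]
\end{corollary}

\subsection{Erasing Triggers in Language Models}

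Fix the content of a prompt, and suppose that its wording is determined by $n$ independent choices from a finite set $\mathcal T$, such as spellings or synonyms. Clean wordings follow a known product distribution $\D=\D_1\times\dots\times\D_n$.

\begin{theorem}[Erasing Steganographic Triggers]\label{thm:lm}
For $K\ge0$ and $0<\eps<1$ there is a defense running in time $\mathrm{poly}(n,|\mathcal T|,1/\eps)$ with the following guarantee. If $\D(S)\le1/4$ and $x'\sim\mu$ with $\KL(\mu\|\D)\le K$, then, given membership queries to $S$, its output satisfies
\[
\Pr[y\in S]\le\eps\qquad\text{and}\qquad\E\,|\{i:y_i\ne x'_i\}|\le4\sqrt{n(K+1)/\eps}.
\]
\end{theorem}

For example, an attacker who changes at most $g$ of $n$ uniform binary choices has $K\le g\ln(en/g)$. The order $\sqrt{nK}$ is optimal for $1\ll K\le n$. To see this, let $\mu$ have independent bits of mean $\frac12+\frac12\sqrt{K/n}$, and let $S$ contain the strings with at least $\frac n2+\frac14\sqrt{nK}$ ones.

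\subsection{Hiding Backdoors in Arbitrary Training}

Consider any algorithm $\train(\omega;\xi)$ running in time $t$. Here $\xi\sim\N(0,I_p)$ is some of its randomness, such as an initialization or the noise of private gradient descent. The variable $\omega$ contains the data and all remaining randomness. A vendor samples a key $\mathsf{bk}$ and a shift $v\in\R^p$ with $\|v\|\le\sqrt p$. The triple $(\omega,\mathsf{bk},v)$ has an arbitrary joint law and is independent of $\xi$.

A detector sees $\view(\omega,y)$, a fixed, efficiently computable binary encoding of $(\omega,y,\train(\omega;y))$. So it sees the randomness used in training as well as the weights.

\begin{theorem}[From Hard to Recover to Undetectable]\label{thm:hide}
Let $0<\eps<1$, and let $s$ be at least the length of a view. There are non-uniform algorithms $\hide$ and $\recover$ of size $\mathrm{poly}(s,t,p,1/\eps)$, the second with output of norm at most one, such that $y=\hide(\omega,\xi+v)$ satisfies the following.
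\begin{enumerate}
\item No circuit of size $s$ distinguishes $\view(\omega,y)$ from $\view(\omega,\xi)$ with advantage above $\eps$.
\item $\rms{y-(\xi+v)}\le4+\sqrt2\,\rms{\ip{\recover(\omega,\xi+v)}{v}}$.
\end{enumerate}
\end{theorem}

Suppose that $\|v\|=\rho$, and that every unit vector computed by an algorithm of this size has root-mean-square inner product at most $\kappa\rho$ with $v$. Suppose also that, with probability $1-\zeta$, the key $\mathsf{bk}$ works for $\train(\omega;y)$ for all $y$ within $\alpha\rho$ of $\xi+v$. By Markov's inequality, the undetectable model is then backdoored with probability at least
\[
1-\zeta-(4/\rho+\sqrt2\,\kappa)^2/\alpha^2 .
\]
The unmodified shift may well be detectable. For instance, a uniformly random $v$ with $p^{1/4}\ll\rho\ll p^{1/2}$ cannot be recovered, but it is exposed by the norm of $\xi+v$.

\section{Limits of Erasure}\label{sec:limits}

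The first two items below use the classical spread-spectrum trigger. They show that our factor is optimal up to $2$ and that queries are essential. The third shows that some data distributions do protect triggers. The proof is in Appendix~\ref{app:limits}.

\begin{proposition}[Lower Bounds]\label{prop:limits}
For $\D=\G$ and $\gamma=\ln^2n$ there is a random $\gamma$-attack with $\D(S)$ negligible, such that:
\begin{enumerate}
\item With probability $1-o(1)$, every point outside $S$ is at distance at least $(1-o(1))\gamma$ from $x'$.
\item For fixed $\alpha>0$, a defense without queries outputs a point outside $S$ and within $\alpha\sqrt n$ of $x'$ with probability at most $16\alpha^2+o(1)$.
\end{enumerate}
Moreover, for all $\gamma>0$, $8\le\theta\le\sqrt n$ and $J\in\mathbb N$:
\begin{enumerate}\setcounter{enumi}{2}
\item There are a random distribution $\D$ on a torus and a random $\gamma$-attack with $\Pr[x+\sigma Z\in S]\le2e^{-\theta^2/32}$ for all $\sigma\le\gamma$. Any defense with $q$ queries and $q$ clean samples outputs a point outside $S$ and within $\gamma\sqrt n/\theta$ of $x'$ with probability at most $(q+1)e^{-\theta^2/8}+q/J$.
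\end{enumerate}
\end{proposition}

In Item 3, take $\theta=\omega(\sqrt{\log n})$ and $J$ superpolynomial. For constant $\eps$, Theorem~\ref{thm:erase}(c) uses $\sigma=\Theta(\gamma/\theta)$, and its last term is at most $2\sigma\sqrt n$. Its bound is therefore optimal up to a constant factor on this example.

\begin{thebibliography}{99}\small
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed. Birkh\"auser, 2008.
\bibitem{BEMN} S. Beigi, O. Etesami, M. Mahmoody, A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. 2025.
\bibitem{BRV} A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532.
\bibitem{CPP26} S. Choudhary, A. S. Patlan, N. Palumbo, A. Hooda, K. Fawaz, S. Jha. Undetectable backdoors in model parameters: hiding sparse secrets in high dimensions. arXiv:2605.04209.
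\bibitem{CHLX} P. Christiano, J. Hilton, V. Lecomte, M. Xu. Backdoor defense, learnability and obfuscation. ITCS 2025.
\bibitem{CRK} J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.
\bibitem{CPP06} P. Comesa\~na, L. P\'erez-Freire, F. P\'erez-Gonz\'alez. Blind Newton sensitivity attack. IEE Proc.\ Information Security, 2006.
\bibitem{CL} I. Cox, J.-P. Linnartz. Some general methods for tampering with watermarks. IEEE J. Selected Areas in Communications, 1998.
\bibitem{DS} S. Daneri, G. Savar\'e. Eulerian calculus for the displacement convexity in the Wasserstein distance. SIAM J. Math.\ Anal., 2008.
\bibitem{EKZ} R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. Probab.\ Theory Related Fields, 2022.
\bibitem{EMM} O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. SODA 2020.
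\bibitem{GKVZ} S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS 2022.
\bibitem{GSVV} S. Goldwasser, J. Shafer, N. Vafa, V. Vaikuntanathan. Oblivious defense in ML models: backdoor removal without detection. STOC 2025.
\bibitem{HMW} N. Hopper, D. Molnar, D. Wagner. From weak to strong watermarking. TCC 2007.
\bibitem{Imp} R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.
\bibitem{KKO} A. Kalavasis, A. Karbasi, A. Oikonomou, K. Sotiraki, G. Velegkas, M. Zampetakis. Injecting undetectable backdoors in obfuscated neural networks and language models. arXiv:2406.05660.
\bibitem{Leh} J. Lehec. Representation formula for the entropy and functional inequalities. Ann.\ Inst.\ H. Poincar\'e Probab.\ Statist., 2013.
\bibitem{LM} S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. FOCS 2012.
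\bibitem{MM} S. Mahloujifar, M. Mahmoody. Can adversarially robust learning leverage computational hardness? ALT 2019.
\bibitem{NR} A. Nagda, P. Raghavendra. On optimal distinguishers for planted clique. 2025.
\bibitem{ZEF} H. Zhang, B. Edelman, D. Francati, D. Venturi, G. Ateniese, B. Barak. Watermarks in the sand: impossibility of strong watermarking for generative models. ICML 2024.
\bibitem{ZZS} X. Zhao et al. Invisible image watermarks are provably removable using generative AI. NeurIPS 2024.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:tools}}\label{app:tools}

For $k\le i\le N$, let $\F_i$ be generated by $z$, by $d_j$ and $\beta_j$ for $j>i$, and by the samples used to estimate gradients in rounds $j\ge i$. These $\sigma$-fields grow as $i$ decreases. The variables $P_i$, $\Delta_i$ and, for $i>k$, $\Pi_i$ are $\F_i$-measurable.

Put $b_i=(d_1+\dots+d_i)/i$, which is determined by $w$ and $\F_i$. Put $G=n+\|w\|^2/T$, so that $\E G\le\Gamma$. Given $(z,w)$, the $d_i$ are independent Gaussians conditioned to have sum $w$. Hence
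\begin{equation}\label{eq:bridge}
d_i\mid(w,\F_i)\ \sim\ \N\big(b_i,\eta(1-\tfrac1i)I\big),\qquad
\E\big[\|b_i\|^2\mid z,w\big]=\frac{\|w\|^2}{N^2}+n\eta\Big(\frac1i-\frac1N\Big)\le\frac{\eta G}i .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:steer}}

\begin{proof}
Let $u_i(p)=\E\,\phi(p+\sqrt{i\eta}\,Z)$. Differentiating the Gaussian density gives
\[
\nabla u_i(p)=\frac{\E[\phi(p+\sqrt{i\eta}Z)Z]}{\sqrt{i\eta}},\qquad
\|\nabla^2u_i(p)\|_{\rm op}\le\frac{\sqrt2}{i\eta}.
\]
So, given everything before round $i$, the estimate $\widehat g_i$ of $\nabla u_i(P_i)$ is unbiased and has mean squared error at most $n/(i\eta L)$.

\paragraph{One round.} We have $P_{i-1}-P_i=(I-\Pi_i)d_i+\Pi_i\beta_i$. Put $b_i'=(I-\Pi_i)b_i$. By \eqref{eq:bridge}, given $(w,\F_i)$, the point $P_{i-1}+\sqrt{(i-1)\eta}\,Z$ equals $P_i+b_i'$ plus a centered Gaussian with covariance
\[
i\eta\,\big(I-i^{-2}(I-\Pi_i)\big).
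\]
The relative entropy of this Gaussian with respect to $\N(0,i\eta I)$ is at most $n/(2i^4)$. Pinsker's inequality gives
\[
\big|\E[u_{i-1}(P_{i-1})\mid w,\F_i]-u_i(P_i+b_i')\big|\le\sqrt n/i^2 .
\]
Since $\widehat g_i$ is orthogonal to $b_i'$, Taylor's theorem gives
\[
|u_i(P_i+b_i')-u_i(P_i)|\le\|\nabla u_i(P_i)-\widehat g_i\|\,\|b_i\|+\frac{\|b_i\|^2}{i\eta}.
\]
Take expectations given $(z,w)$. By Cauchy--Schwarz, \eqref{eq:bridge} and $n\le G$,
\[
\big|\E[u_{i-1}(P_{i-1})-u_i(P_i)\mid z,w]\big|\le\frac{2G}{i^2}+\frac{G}{i\sqrt L}.
\]

\paragraph{Summing.} The sum over $k<i\le N$ is at most $G(2/k+\ln\Gamma/\sqrt L)$, whose expectation is at most $\eps$. Also $\E[\phi(y)\mid w,\F_k]=u_k(P_k)$ and $u_N(P_N)=\E_Z\phi(z+\sqrt TZ)$. This proves the first claim.

For the second, $y-(z+w)-\Delta_k=-kb_k+\sqrt{k\eta}\,Z$. Its second moment is at most $k\eta\Gamma+k\eta n\le2T$, because $k\eta=T/\Gamma$.
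\end{proof}

\subsection{Proof of Lemma~\ref{lem:dist}}

\begin{proof}
The $\beta_j$ and the gradient samples are independent of $(z,d_1,\dots,d_N)$, and the $d_j$ are exchangeable given $z$. Therefore
\[
M_i=\E[d_i\mid\F_i]=\E[d_1\mid\F_i].
\]
So $M_i$ is a martingale as $i$ decreases. Write $a_i=\E\|M_i\|^2$. Then $\E\|M_{i-1}-M_i\|^2=a_{i-1}-a_i$.

Let $q_i=\E\|\Pi_id_i\|^2$ and $Q=\sum_{i>k}q_i$. Since $\Pi_i$ has rank at most two, \eqref{eq:bridge} gives $q_i\le2\eta+\eta\Gamma/i\le3\eta$ for $i>k$. Thus $Q\le3T$.

\paragraph{Growth of the error.} Here we use that $\Pi_i\Delta_i=\Delta_i$. It gives
\[
\|\Delta_{i-1}\|^2=\|\Delta_i\|^2+2\ip{\Delta_i}{\beta_i-d_i}+\|\Pi_i(\beta_i-d_i)\|^2,
\]
with no projection in the cross term. As $\beta_i$ is centered and independent of $(\F_i,d_i)$,
\begin{equation}\label{eq:growth}
\E\|\Delta_{i-1}\|^2-\E\|\Delta_i\|^2\le-2\,\E\ip{\Delta_i}{M_i}+q_i+2\eta .
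\end{equation}

\paragraph{The cross term.} Expand $-\Delta_i=\sum_{j>i}\Pi_j(d_j-\beta_j)$. The vector $\beta_j$ is independent of $(\Pi_j,M_i)$, so it contributes nothing. The vector $\Pi_jd_j$ is $\F_{j-1}$-measurable. By the martingale property, for $j>i$,
\begin{align*}
\E\ip{\Pi_jd_j}{M_i}&=\E\ip{\Pi_jd_j}{M_{j-1}}\\
&=\E\|\Pi_jM_j\|^2+\E\ip{\Pi_jd_j}{M_{j-1}-M_j}
\ \le\ a_j+\sqrt{q_j(a_{j-1}-a_j)} .
\end{align*}

\paragraph{Summing.} Sum \eqref{eq:growth} over $k<i\le N$. Each index $j$ occurs for $j-k-1$ values of $i$, so
\[
\E\|\Delta_k\|^2\le2A+2\sum_{j>k}(j-k-1)\sqrt{q_j(a_{j-1}-a_j)}+Q+2T .
\]
Summation by parts gives
\[
\sum_{j>k}(j-k-1)^2(a_{j-1}-a_j)\le\sum_{j>k}\big(2(j-k)-1\big)a_j\le2A .
\]
By Cauchy--Schwarz, $\E\|\Delta_k\|^2\le(\sqrt{2A}+\sqrt Q)^2+2T$. Together with the second claim of Lemma~\ref{lem:steer}, this yields
\[
\rms{y-(z+w)}\le\sqrt{2A}+(\sqrt3+2\sqrt2)\sqrt T\le\sqrt{2A}+5\sqrt T.\qedhere
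\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\begin{proof}
In flat mode, put $T=\sigma^2/2$, draw $w\sim\N(0,TI)$, and put $z=x-w$. In Gaussian mode, put
\[
T=1-\sqrt{1-\sigma^2},\qquad z=(1-T)x+\sqrt{T(1-T)}\,Z,\qquad w=x-z .
\]
In both modes, output $\steer^\phi(z,w,T,\eps)$. We have $T\le\sigma^2$, $z+w=x$ and $\E\|w\|^2\le4nT$. Given $x$, the point $z+\sqrt TZ$ has the law of $\noise_\sigma(x)$. So Item 1 follows from Lemma~\ref{lem:steer}.

For Item 2, we will find a nonnegative, nonincreasing function $K$ on $(0,T]$ such that, for $j>k$,
\begin{equation}\label{eq:K}
\E\,\KL\big(\mathrm{law}(d_j\mid z,d_{j+1},\dots,d_N)\,\big\|\,\N(0,\eta I)\big)=K((j-1)\eta)-K(j\eta),
\end{equation}
and $\int_0^TK(t)\,dt\le W_2(\mu,\nu)^2$. Given such a function, \eqref{eq:mean} implies
\[
A\le2\eta\sum_{j>k}(j-k)\big(K((j-1)\eta)-K(j\eta)\big)
\le2\eta\sum_{i=k}^{N-1}K(i\eta)\le2\int_0^TK(t)\,dt .
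\]
Hence $\sqrt{2A}\le2W_2(\mu,\nu)$, and Lemma~\ref{lem:dist} gives Item 2.

\paragraph{Flat mode.} Here $d_1,\dots,d_N$ are independent $\N(0,\eta I)$ vectors, independent of $x$. The point $Y_j=x-(d_1+\dots+d_j)$ has law $\mu_{j\eta}$. Knowing $(z,d_{j+1},\dots,d_N)$ is the same as knowing $(Y_j,d_{j+1},\dots,d_N)$, and the increments with index above $j$ are independent of $(Y_j,d_j)$. So the left side of \eqref{eq:K} is the mutual information
\[
I(d_j;Y_j)=H(Y_j)-H(Y_{j-1}).
\]
Take $K(t)=H(\nu)-H(\mu_t)$. Entropy increases along the heat flow, and on a torus it is maximized by the uniform law. So $K$ is nonincreasing and nonnegative for both choices of $\nu$. Fact~\ref{fact:evi}(1) bounds its integral.

\paragraph{Gaussian mode.} Here $Y_j$ is the position at time $1-j\eta$ of a Brownian bridge from $0$ to $x$ on $[0,1]$. Compare this with the same process for $x\sim\G$, which is Brownian motion and has independent $\N(0,\eta I)$ increments. Given $Y_j$, the earlier positions $Y_{j+1},\dots,Y_N$ form a bridge from $0$ to $Y_j$ under both laws. Thus the relative entropy between the two laws of $(Y_j,\dots,Y_N)$ equals that between the two laws of $Y_j$. After rescaling, it equals $K(j\eta)$, where
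\[
K(t)=\KL\big(\mathrm{law}(\sqrt{1-t}\,x+\sqrt t\,Z)\,\big\|\,\G\big).
\]
The chain rule gives \eqref{eq:K}. The function $K$ is nonincreasing by data processing. Substitute $t=1-e^{-2\tau}$, so that $dt\le2\,d\tau$. Then Fact~\ref{fact:evi}(2) gives $\int_0^TK\le W_2(\mu,\G)^2$.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:erase} and Corollary~\ref{cor:class}}

\begin{proof}[Proof of Theorem~\ref{thm:erase}]
We first move setting (a) to the torus $\R^n/(2\mathbb Z)^n$. Let $F$ fold this torus onto $[0,1]^n$ by sending each coordinate to its distance from $2\mathbb Z$. The map $F$ is $1$-Lipschitz and preserves the uniform law. The defense lifts $x'$ by giving each coordinate an independent random sign. Lifting $x$ with the same signs gives a uniform point of the torus, at distance at most $\|x'-x\|$ from the lift of $x'$. The defense works with $F^{-1}(S)$ and applies $F$ to its output.

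Now output $\erase^{\mathbf 1_S}(x',\sigma,\eps/4)$. Use flat mode in (a) and (c). In (b), use Gaussian mode with $\min\{\sigma,1\}$ in place of $\sigma$, and note that $\E\|x'\|^2\le(\sqrt n+\gamma)^2\le4n$.

By convexity, the relative entropy of $\noise_\sigma(x')$ with respect to $\noise_\sigma(x)$ is at most $\gamma^2/(2\sigma^2)=\frac\eps2\ln(1/\delta)$. If the noise level was capped at $1$ in (b), it is zero. In each setting $\Pr[\noise_\sigma(x)\in S]\le\delta$. So \eqref{eq:event} gives
\begin{equation}\label{eq:noisy}
\Pr[\noise_\sigma(x')\in S]\le\frac\eps2+\frac{\ln2}{\ln(1/\delta)}\le\frac{3\eps}4 .
\end{equation}
Item 1 of Theorem~\ref{thm:noise} now gives $\Pr[y\in S]\le\eps$.

Let $\mu$ be the law of $x'$, so that $W_2(\mu,\D)\le\gamma$. In (a) and (b), apply Item 2 with $\nu=\D$. In (c), apply it with $\nu=\mu*\N(0,\sigma^2I)$. Convolution does not increase $W_2$, so
\[
W_2(\mu,\nu)\le2\gamma+W_2\big(\D,\D*\N(0,\sigma^2I)\big).\qedhere
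\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
For the analysis, let $y^\circ$ be the output of the defense with oracle $h$. The distortion bound holds for every oracle. So each of $y$ and $y^\circ$ lies within $r$ of $x$, except with probability $(R+\gamma)^2/r^2$. Put $\pi=\zeta+(R+\gamma)^2/r^2$. Then $\Pr[h(y^\circ)\ne h(x)]\le\pi$. Likewise, except with probability $\pi$, we have $\|y-x\|\le r$ and $h(y)=h(x)$.

By Item 1 of Theorem~\ref{thm:noise} for both oracles, and by \eqref{eq:noisy},
\[
\E\,\big|\Pr[\widetilde h(y)=1\mid x,x']-\Pr[h(y^\circ)=1\mid x,x']\big|\le\frac\eps4+\frac{3\eps}4+\frac\eps4\le2\eps .
\]
Therefore $\Pr[\widetilde h(y)\ne h(x)]\le\pi+2\eps$. A union bound finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lm}}

\begin{proof}
Draw $O(n^2(n\ln|\mathcal T|+\ln(2n/\eps)))$ clean wordings. For a prefix $p$, let $V(p)$ be the fraction of them that lie in $S$ after their beginning is overwritten by $p$. Hoeffding's inequality and a union bound show that, except with probability $\eps/(2n)$, every $V(p)$ is within $1/(8n)$ of the probability that a clean continuation of $p$ lies in $S$. The exceptional event adds at most $\eps/2$ to the failure probability and $1/2$ to the expected number of changes. Fix a sample for which it does not occur.

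\paragraph{The defense.} Put $\Lambda=4(K+1)/\eps$. Having chosen $y_{<i}$, define
\[
f_i(a)=V(y_{<i}a)-\E_{b\sim\D_i}V(y_{<i}b),\qquad
Q_i(a)=\frac{\D_i(a)e^{-\Lambda f_i(a)}}{\E_{b\sim\D_i}e^{-\Lambda f_i(b)}} .
\]
Obtain $y_i$ by applying to $x'_i$ the transition kernel of a maximal coupling from $\D_i$ to $Q_i$. Let $\tau_i=\TV(\D_i,Q_i)$.

\paragraph{Clean inputs.} Suppose first that $x'\sim\D$. Then $y$ has law $Q(y)=\prod_iQ_i(y_i)$. Each denominator above is at least $1$, by Jensen's inequality. Telescoping gives $\sum_if_i(y_i)\ge\mathbf 1_S(y)-\D(S)-\frac14\ge\mathbf 1_S(y)-\frac12$. Hence
\[
Q(y)\le e^{\Lambda/2-\Lambda\mathbf 1_S(y)}\,\D(y),\qquad\text{and so}\qquad Q(S)\le e^{-\Lambda/2}.
\]
The affinity $B_i=\sum_a\sqrt{\D_i(a)Q_i(a)}$ satisfies $B_i\le\sqrt{1-\tau_i^2}\le e^{-\tau_i^2/2}$. The product $\prod_iB_i^{-1}\sqrt{\D_i(y_i)/Q_i(y_i)}$ has mean one under $Q$. Since $\sqrt{\D(y)/Q(y)}\ge e^{-\Lambda/4}$, we obtain
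\[
\E_Q\exp\Big(\frac12\sum_i\tau_i^2\Big)\le e^{\Lambda/4}.
\]

\paragraph{Triggered inputs.} For $x'\sim\mu$, the law of $y$ has relative entropy at most $K$ with respect to $Q$. By \eqref{eq:event}, $\Pr[y\in S]\le\eps/2$. By \eqref{eq:dv}, $\E\sum_i\tau_i^2\le2K+\Lambda/2\le\Lambda$.

Given the past, position $i$ changes with probability at most $\tau_i+\TV(\mu(\cdot\mid x'_{<i}),\D_i)$. By Cauchy--Schwarz, Pinsker's inequality and the chain rule, the expected number of changes is at most $\sqrt{n\Lambda}+\sqrt{nK/2}$. After adding $1/2$, this is at most $4\sqrt{n(K+1)/\eps}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hide}}

\begin{proof}
Let $\mathcal C$ consist of the circuits of size $s$ on views, and their negations. Then $\ln|\mathcal C|=O(s\log s)$. Let $\mathcal H$ be the finite set of averages of $\lceil cs/\eps^2\rceil$ members of $\mathcal C$, for a large constant $c$. For $g\in\mathcal H$ define
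\[
\hide_g(\omega,w)=\steer^{\phi}(0,w,1,\eps/4),\qquad\text{where }\phi(y)=g(\view(\omega,y)).
\]
Write $y_g=\hide_g(\omega,\xi+v)$. Lemma~\ref{lem:steer}, applied in dimension $p$ and conditionally on $\omega$, shows that the means of $g(\view(\omega,y_g))$ and $g(\view(\omega,\xi))$ differ by at most $\eps/4$.

\paragraph{Undetectability.} Consider the zero-sum game in which the vendor picks $g\in\mathcal H$, the detector picks $C\in\mathcal C$, and the detector gains
\[
\E\,C(\view(\omega,y_g))-\E\,C(\view(\omega,\xi)).
\]
There are at most $2^s$ views. By Hoeffding's inequality, every mixture of circuits is uniformly within $\eps/4$ of some $g\in\mathcal H$. Playing this $g$ holds the gain to $3\eps/4$. By the minimax theorem, some distribution on $\mathcal H$ holds the gain of every $C$ to $3\eps/4$. Hoeffding's inequality again gives a list of $O(\ln|\mathcal C|/\eps^2)$ elements of $\mathcal H$ whose uniform mixture holds every gain to $\eps$. Let $\hide$ run $\hide_g$ for a random $g$ in this list. Since $\mathcal C$ is closed under negation, Item 1 follows.

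\paragraph{Distortion.} Given $(\omega,v,g)$, we have $w\sim\N(v,I)$. So the increments $d_i$ are independent with law $\N(\eta v,\eta I)$, where $\eta=1/N$. Write
\[
\Delta_k=\sum_{i>k}\Pi_i\big(\beta_i-(d_i-\eta v)\big)-\frac1N\sum_{i>k}\Pi_iv .
\]
The first sum has martingale increments, each with second moment at most $4\eta$. Its $L^2$ norm is therefore at most $2$. By Jensen's inequality, the second term has second moment at most $\frac1N\sum_{i>k}\E\|\Pi_iv\|^2$.

Let $\recover$ run $\hide$ and list an orthonormal basis of the range of each $\Pi_i$. It pads the list with zero vectors to length $2N$, and outputs a uniformly random entry. Then
\[
\frac1N\sum_{i>k}\E\|\Pi_iv\|^2=2\,\E\ip{\recover(\omega,\xi+v)}{v}^2 .
\]
The second claim of Lemma~\ref{lem:steer} contributes a further $\sqrt2$, and $2+\sqrt2\le4$. This proves Item 2.
\end{proof}

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

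\begin{proof}
\textbf{Items 1 and 2.} Choose $v$ uniformly from $\{\pm n^{-1/2}\}^n$. Put $x'=x+\gamma v$ and $S=\{y:\ip yv\ge\ln n\}$. Then $\D(S)\le e^{-(\ln n)^2/2}$. With probability $1-o(1)$ we have $\ip{x'}v-\ln n\ge(1-o(1))\gamma$, which proves Item 1.

Given $x'$, the coordinates of $v$ are independent, with variances at most $1/n$ and means $n^{-1/2}\tanh(\gamma x'_i/\sqrt n)$. Thus $\|\E[v\mid x']\|^2\le4\gamma^2/n$ on the event $\|x'\|^2\le4n$, which has probability $1-o(1)$. The output $y$ of a defense without queries is independent of $v$ given $x'$. On this event, if $\|y-x'\|\le\alpha\sqrt n$, then
\[
\E\big[\ip{y-x'}v^2\mid x',y\big]\le\alpha^2(1+4\gamma^2).
\]
Except with probability $o(1)$, leaving $S$ requires $|\ip{y-x'}v|\ge\gamma/2$. Markov's inequality gives Item 2.

\textbf{Item 3.} Put $r=\gamma\sqrt n/\theta$. Choose independent uniform points $c_1,\dots,c_J$ of a large torus and independent uniform unit vectors $v_1,\dots,v_J$. Let $\D$ be uniform on the $c_j$. The attack sends $c_j$ to $c'_j=c_j+\gamma v_j$. Let $S$ be the union of the sets
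\[
S_j=\{c'_j+a:\ \|a\|\le r,\ \ip a{v_j}\ge-\gamma/2\}.
\]

Apart from wrap-around, $c_j+\sigma Z\in S_j$ requires both $\sigma\ip Z{v_j}\ge\gamma/2$ and $\|\sigma Z-\gamma v_j\|\le r$. If $\sigma\le2\gamma/\theta$, the first event has probability at most $e^{-\theta^2/32}$. Otherwise the second has probability at most $\Pr[\|Z\|\le\sqrt n/2]\le e^{-n/4}\le e^{-\theta^2/32}$. The contributions of wrap-around and of the other sets $S_i$ tend to zero as the torus grows, uniformly in $\sigma\le\gamma$. This gives the bound on $\Pr[x+\sigma Z\in S]$.

Now suppose that the defense receives $c'_j$. Except with probability $q/J$, none of its clean samples is $c_j$. Condition on this. Run the defense with $S_j$ replaced by the whole ball of radius $r$ about $c'_j$. Since $c'_j$ is independent of $v_j$, so is this entire run. A query or output in the ball lies outside $S_j$ with probability at most
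\[
\exp\big(-n\gamma^2/(8r^2)\big)=e^{-\theta^2/8},
\]
by the standard bound on spherical caps. If this happens for none of the $q+1$ points, the real run is identical to the modified one, and an output within distance $r$ of $c'_j$ lies in $S$.
\end{proof}

\end{document}
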